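\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tunif}{T_{\mathrm{unif}}}
\newcommand{\xmax}{x_\Lambda}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the minimal time for null controllability and finite-time stabilization of one-dimensional $2\times 2$ linear hyperbolic systems without boundary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hu and Olive found the minimal time for the null controllability and finite-time stabilization of one-dimensional $2\times 2$ linear hyperbolic systems with a control at one end and no reflection at the other.
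The coefficients are time-independent, the speeds are Lipschitz and of opposite signs, and the internal coupling is bounded.
We give a short proof of their theorem, under the same assumptions, that does not use backstepping.
The feedback comes from an $L^1$ estimate and the lower bound on the time from Liouville's theorem.
In place of the Titchmarsh convolution theorem we use a lemma on entire functions, which we prove in a few lines.
\end{abstract}

\vspace{0.2cm}
\noindent\textbf{AMS Subject Classifications.} 35L40, 93B05, 93D15, 30D15

\section{Introduction and main result}

\subsection{Problem description}

This article is about the time it takes to bring to rest, by acting at one endpoint, the system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y_1+\lambda_1(x)\partial_x y_1=a(x)y_1+b(x)y_2, \\
\partial_t y_2+\lambda_2(x)\partial_x y_2=c(x)y_1+d(x)y_2, \\
y_1(t,1)=u(t), \quad y_2(t,0)=0, \quad y(0,x)=y^0(x),
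\end{dcases}
\quad t>0, \ x\in(0,1).
\end{equation}
Here $y=(y_1,y_2)$ is the state and $u$ is the control.
Throughout, $a,b,c,d\in L^\infty(0,1)$, and the speeds $\lambda_1,\lambda_2\in C^{0,1}([0,1])$ satisfy $\lambda_1<0<\lambda_2$ on $[0,1]$.

Solutions are taken along the characteristics (see Section \ref{sect caract}).
Each pair $y^0\in L^2(0,1)^2$, $u\in L^2_{\mathrm{loc}}([0,+\infty))$ gives a unique solution, which belongs to
$$C^0([0,T];L^2(0,1)^2)\cap C^0([0,1];L^2(0,T)^2) \quad \text{for every } T>0.$$
The problem is also well-posed when the control is given by a feedback law
\begin{equation}\label{feedback}
u(t)=\int_0^1\big(f_1(\xi)y_1(t,\xi)+f_2(\xi)y_2(t,\xi)\big)\,d\xi,
\qquad f_1,f_2\in L^\infty(0,1).
\end{equation}
For these standard facts, see \cite[Appendix A]{CHOS21} and \cite[Section 1]{HO26}.

\begin{definition}
Given $T>0$, the system \eqref{syst} is called
\begin{itemize}
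\item \textbf{null controllable in time $T$} if each $y^0\in L^2(0,1)^2$ admits a control $u$ for which $y(T,\cdot)=0$;
\item \textbf{finite-time stabilizable with settling time $T$} if one feedback law \eqref{feedback} gives $y(T,\cdot)=0$ for all $y^0\in L^2(0,1)^2$.
\end{itemize}
\end{definition}

Travel times are measured by the increasing functions
$$
\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|} \quad (i=1,2),
\qquad \phi=\phi_1+\phi_2,
$$
and we write
$$T_i=\phi_i(1), \qquad \Topt=\max\{T_1,T_2\}, \qquad \Tunif=T_1+T_2=\phi(1).$$

\subsection{Literature}

Null controllability in time $\Tunif$ goes back to Russell \cite{Rus78}, who also asked for the minimal time.
Weck \cite{Wec82} answered this question for systems with no internal coupling.
A feedback with settling time $\Tunif$ was built by backstepping in \cite{CVKB13}.
Strecker and Aamo \cite{SA17} gave another design, valid for semilinear systems too, which predicts the state along the characteristic that carries the control.
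For systems with more equations, shorter control times were obtained in \cite{CN19}, and the minimal time for exact controllability in \cite{HO21a}.

The minimal null control time of \eqref{syst} was found by Hu and Olive \cite{HO21b}.
Their proof has three stages.
First, they invoke the existence theorem for the four backstepping kernel equations, and use the resulting Volterra transformation to reach a canonical system.
Second, they compute the minimal time of that system with the Titchmarsh convolution theorem \cite{Tit26}.
The answer involves the trace of one of the kernels.
Third, they relate this trace to $c$ through another Volterra equation.

We know of no other proof.
The recent survey \cite[Section 5.3]{HO26} refers to \cite{HO21b} for this result, and the work \cite{HOX26} on larger systems relies on the same three stages.

\subsection{Main result and comments}

Let $\xmax\in(0,1)$ be defined by $\phi(\xmax)=T_2$, and let $\ell_{\xmax}(c)$ be the largest $\ell\in[0,\xmax]$ such that $c=0$ a.e.\ in $(0,\ell)$.
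We give a new proof of the main theorem of \cite{HO21b}.

\begin{theorem}[Hu and Olive]\label{main thm}
Let $T>0$ and consider the condition
\begin{equation}\label{min time}
T\geq\max\left\{\Topt, \quad \int_{\ell_{\xmax}(c)}^1\left(\frac{1}{-\lambda_1(\xi)}+\frac{1}{\lambda_2(\xi)}\right)d\xi\right\}.
\end{equation}
\begin{enumerate}[(i)]
\item\label{item NC} Null controllability of \eqref{syst} in time $T$ implies \eqref{min time}.
\item\label{item SC} Under \eqref{min time}, the system \eqref{syst} is finite-time stabilizable with settling time $T$.
\end{enumerate}
\end{theorem}

The proof involves no kernel equation, Volterra transformation or canonical system.
For \ref{item NC}, we steer a single unbounded initial datum to zero and take the Laplace transform of the trajectory.
This bounds, at $x=1$, the solution of an ODE with a complex parameter $s$.
Near $x=0$ that solution is then a bounded entire function of $s$, and Liouville's theorem forces $c$ to vanish there.
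For \ref{item SC}, we observe that $y_1(t+T_1,0)-u(t)$ is a linear form of $y(t,\cdot)$, continuous for the $L^1$ norm.
Up to its sign, this form is the feedback.

Besides well-posedness, we use only textbook facts: Gronwall's lemma, the duality $(L^1)'=L^\infty$, Plancherel's identity, Liouville's theorem and the Poisson inequality \eqref{poisson}.

\begin{remark}
Several ideas come from earlier work.
\begin{itemize}
\item The principle of the feedback is that of \cite{SA17}, and treating $x$ as the evolution variable is classical (see e.g.\ \cite{Li10}).
\item The removal of the diagonal terms, and the use of the gap between $L^\infty$ and $L^2$ to get $T\geq T_2$, appear in \cite{HO21b}.
\item The Liouville argument is modeled on Bennewitz's proof of the local Borg--Marchenko theorem \cite{Ben01}.
\item Lemma \ref{lem type} is a variant of the classical formula for the mean type in a half-plane, usually written with half-circles (see \cite{Ahl37} and \cite[Chapter 1]{dB68}).
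It plays the part that the Titchmarsh theorem has in \cite{HO21b}.
The link between that theorem and the growth of a product of Laplace transforms is well known, see \cite{Ran20} and its references.
\end{itemize}
\end{remark}

Section \ref{sect reduction} contains two reductions and the $L^1$ estimate.
The ODE is studied in Section \ref{sect ode}, and Theorem \ref{main thm} is proved in Section \ref{sect proof}.
Section \ref{sect comments}, which the proof does not use, explains why an ingredient like Lemma \ref{lem type} is to be expected.

We write $|v|=|v_1|+|v_2|$ for $v\in\mathbb{C}^2$.
The letter $K$ stands for constants that may change from line to line.

\section{Reductions and basic estimate}\label{sect reduction}

\subsection{Two reductions}

Multiplying $y_1$ by $\exp(-\int_0^x a/\lambda_1)$ and $y_2$ by $\exp(-\int_0^x d/\lambda_2)$ removes the diagonal terms of \eqref{syst}.
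It multiplies $b$ and $c$ by positive continuous functions and preserves the class of feedback laws \eqref{feedback}.
We therefore assume that $a=d=0$, and we set
$$B=\frac{b}{\lambda_1}, \qquad C=\frac{c}{\lambda_2}, \qquad M=\max\{\|B\|_{L^\infty},\|C\|_{L^\infty}\}.$$

Next, consider the interval
$$J_T=\{x\in(0,1) \mid \phi(x)<\Tunif-T\},$$
which is empty or has left endpoint $0$.
The integral in \eqref{min time} equals $\Tunif-\phi(\ell_{\xmax}(c))$, so it is at most $T$ exactly when $J_T\subset(0,\ell_{\xmax}(c))$.
Since $J_T\subset(0,\xmax)$ when $T\geq T_1$, the condition \eqref{min time} is equivalent to
\begin{equation}\label{cond}
T\geq T_1, \qquad T\geq T_2, \qquad c=0 \ \text{ a.e.\ in } J_T.
\end{equation}

\subsection{The characteristics}\label{sect caract}

The characteristics with label $\rho\in\R$ are the following curves in $[0,+\infty)\times[0,1]$:
$$\gamma_1(\rho)=\{t+\phi_1(x)=\rho\}, \qquad \gamma_2(\rho)=\{t-\phi_2(x)=\rho\}.$$
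We parametrize them by $t$.
Along a characteristic of one family, the label of the other family increases at a rate $1+|\lambda_1/\lambda_2|$ or $1+|\lambda_2/\lambda_1|$, hence at least $1$.

That $y$ is a solution means that, for a suitable representative and a.e.\ $\rho$, the function $y_i$ is absolutely continuous on $\gamma_i(\rho)$, starts from the prescribed initial or boundary value, and satisfies
\begin{equation}\label{along}
\frac{d}{dt}y_1=by_2 \ \text{ on } \gamma_1(\rho), \qquad \frac{d}{dt}y_2=cy_1 \ \text{ on } \gamma_2(\rho).
\end{equation}
We always use this representative.
It defines $y_i$ a.e.\ on every line $x=\mathrm{const}$ and on every characteristic of the other family.

\begin{lemma}\label{lem L1}
Let $\tau\geq T_1$ and $D=\{(t,x)\in[0,+\infty)\times[0,1] \mid t+\phi_1(x)\leq\tau\}$.
There is $K>0$ such that, for all $y^0$, $u$ and $\rho$,
$$
\int_{\gamma_1(\rho)\cap D}|y_2|\,dt+\int_{\gamma_2(\rho)\cap D}|y_1|\,dt\leq KN,
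\qquad N=\|y^0\|_{L^1(0,1)^2}+\|u\|_{L^1(0,\tau-T_1)}.
$$
\end{lemma}

\begin{proof}
For $\theta\in[0,\tau]$, set $D_\theta=D\cap\{t\leq\theta\}$ and, with the convention $\sup\emptyset=0$,
$$m(\theta)=\sum_{i=1}^2\int_\R\ \sup_{\gamma_i(\rho)\cap D_\theta}|y_i|\,d\rho.$$
A characteristic followed backward in time from a point of $D_\theta$ stays in $D_\theta$, and $D$ meets $x=1$ only for $t\leq\tau-T_1$.
We bound each supremum by integrating \eqref{along}, and then integrate in $\rho$.
Since $|d\rho|=dx/|\lambda_i|$ at fixed $t$, we get
$$m(\theta)\leq KN+K\iint_{D_\theta}|y|\,dx\,dt\leq KN+K\int_0^\theta m(t)\,dt.$$
The first inequality shows that $m$ is bounded, so Gronwall's lemma gives $m(\tau)\leq KN$.
In each integral of the statement, take the label of the other family as the variable.
It increases at a rate at least $1$, so the sum of the two integrals is at most $m(\tau)$.
\end{proof}

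\section{Study of an ODE with a complex parameter}\label{sect ode}

For $s\in\mathbb{C}$ we write $\sigma=\operatorname{Re}s$ and $\sigma^+=\max\{\sigma,0\}$.
Primes denote derivatives in $x$.
The Laplace transform will turn \eqref{syst} into an equation of the form
\begin{equation}\label{ode}
W'=\begin{pmatrix}0&B\\ C&s\phi'\end{pmatrix}W+g, \qquad x\in(0,1).
\end{equation}
Its solutions satisfy $|W|'\leq(\sigma^+\phi'+M)|W|+|g|$ a.e., whence
\begin{equation}\label{apriori}
|W(x)|\leq e^{M+\sigma^+\phi(x)}\left(|W(0)|+\int_0^x e^{-\sigma^+\phi(\xi)}|g(\xi)|\,d\xi\right).
\end{equation}
Let $(p,q)(x,s)$ be the solution for $g=0$ that starts from $(1,0)$:
\begin{equation}\label{pq}
p'=Bq, \qquad q'=s\phi'q+Cp, \qquad p(0,s)=1, \quad q(0,s)=0.
\end{equation}
For each $x$, the functions $p(x,\cdot)$ and $q(x,\cdot)$ are entire.
This section proves the following result.

\begin{theorem}\label{thm ode}
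Let $T\geq T_1$, let $h\in L^1(\R)$ satisfy $T_1\in\supp h\subset[0,T]$, and set $H(s)=\int_\R e^{st}h(t)\,dt$.
If there is $K>0$ such that
\begin{equation}\label{product}
|H(s)q(1,s)|\leq Ke^{(T+T_1)\sigma} \quad \text{whenever } \sigma\geq0,
\end{equation}
then $c=0$ a.e.\ in $J_T$.
\end{theorem}

We need to divide \eqref{product} by $H$.
For an entire function $F\not\equiv0$, let
$$\kappa(F)=\sup_{\operatorname{Re}s>0}\frac{\log|F(s)|}{\operatorname{Re}s}.$$
When it is finite, this is the least $\kappa$ such that $|F(s)|\leq e^{\kappa\sigma}$ for $\sigma\geq0$.
The next lemma gives an expression for it that is linear in $\log|F|$.

\begin{lemma}\label{lem type}
If $\kappa(F)<+\infty$, then
$$\kappa(F)=\lim_{R\to+\infty}\mu_R(F), \qquad \text{where } \ \mu_R(F)=\frac{1}{2\pi R}\int_0^{2\pi}\log|F(R+Re^{i\theta})|\,d\theta.$$
\end{lemma}

\begin{proof}
Multiplying $F$ by $e^{-\kappa(F)s}$ subtracts $\kappa(F)$ from both sides, so we may assume that $\kappa(F)=0$.
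Then $\log|F|\leq0$ for $\sigma\geq0$, and $\mu_R(F)\leq0$.
Fix $s$ with $\sigma>0$, and take $R$ so large that $r=|s-R|<R$.
As $\log|F|$ is subharmonic, it lies below its Poisson integral:
\begin{equation}\label{poisson}
\log|F(s)|\leq\frac{1}{2\pi}\int_0^{2\pi}\frac{R^2-r^2}{|R+Re^{i\theta}-s|^2}\log|F(R+Re^{i\theta})|\,d\theta.
\end{equation}
The kernel is at least $\frac{R-r}{R+r}\geq\frac{R-r}{2R}$ and the logarithm is nonpositive, so $\log|F(s)|\leq\frac{R-r}{2}\mu_R(F)$.
Since $R-r\to\sigma$ as $R\to+\infty$, we obtain
$$\liminf_{R\to+\infty}\mu_R(F)\geq\frac{2\log|F(s)|}{\sigma}.$$
The supremum of the right-hand side over $s$ is $2\kappa(F)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm ode}]
~
\begin{enumerate}[1)]
\item
We normalize $\|h\|_{L^1}=1$, so that $\kappa(H)\leq T$, and we check that $\kappa(H)\geq T_1$.
The function $k(t)=\int_t^{+\infty}h$ satisfies $\int_\R e^{st}k(t)\,dt=H(s)/s$ for $\sigma>0$.
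By Plancherel's identity,
$$
\int_\R e^{2\sigma t}|k(t)|^2\,dt=\frac{1}{2\pi}\int_\R\frac{|H(\sigma+i\omega)|^2}{\sigma^2+\omega^2}\,d\omega\leq\frac{e^{2\sigma\kappa(H)}}{2\sigma}.
$$
Letting $\sigma\to+\infty$ shows that $k$, and thus $h$, vanishes on $(\kappa(H),+\infty)$.
Since $T_1\in\supp h$, the claim follows.

\item
We now show that
\begin{equation}\label{bound q}
|q(1,s)|\leq e^{M+T\sigma} \quad \text{whenever } \sigma\geq0.
\end{equation}
Let $G=e^{-M}q(1,\cdot)$, which we may assume is not identically zero.
By \eqref{apriori}, $\kappa(G)$ is finite.
Averaging the logarithm of \eqref{product} over the circle $|s-R|=R$ gives
$$\mu_R(H)+\mu_R(G)\leq T+T_1+\frac{\log K}{R}.$$
Lemma \ref{lem type} yields $\kappa(H)+\kappa(G)\leq T+T_1$.
Hence $\kappa(G)\leq T$, which is \eqref{bound q}.

\item
We carry this bound from $x=1$ back to $J_T$.
Fix $\sigma_0>0$ such that $\sigma_0\phi'\geq2M$ on $[0,1]$, and let $\sigma\geq\sigma_0$.
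By \eqref{pq}, the absolutely continuous function $E=|q|-|p|$ satisfies a.e.
$$E'\geq(\sigma\phi'-M)|q|-M|p|\geq(\sigma\phi'-M)E.$$
Thus $e^{Mx-\sigma\phi(x)}E(x)$ is nondecreasing.
For $x\in J_T$ we have $\Tunif-\phi(x)>T$, so \eqref{bound q} gives
$$|q(x,s)|-|p(x,s)|\leq e^{M-\sigma(\Tunif-\phi(x))}|q(1,s)|\leq e^{2M}.$$
It follows that $|p|'\leq M|q|\leq M(|p|+e^{2M})$ a.e.\ in $J_T$.
By Gronwall's lemma, $p$ is bounded on $J_T$ uniformly for $\sigma\geq\sigma_0$, and then so is $q$.

\item
For $\sigma\leq\sigma_0$, both functions are uniformly bounded by \eqref{apriori}.
By Liouville's theorem, $p(x,s)$ and $q(x,s)$ do not depend on $s$ when $x\in J_T$.
Comparing the equation $q'=s\phi'q+Cp$ for $s=0$ and $s=1$, we find $q=0$ in $J_T$.
Then \eqref{pq} gives $p=1$ and $C=0$ a.e.\ in $J_T$.
\qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main result}\label{sect proof}

We prove both items with \eqref{min time} in its equivalent form \eqref{cond}.

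\begin{proof}[Proof of Theorem \ref{main thm}, item \ref{item NC}]
~
\begin{enumerate}[1)]
\item
Consider the initial datum
$$y^0(x)=\big((1-x)^{-1/4},\,x^{-1/4}\big)\in L^2(0,1)^2.$$
Take a control for which $y(T,\cdot)=0$ and set it to zero after time $T$, so that $y=0$ for $t\geq T$.
By \eqref{along} and Lemma \ref{lem L1} with $\tau=\Tunif$, the differences
$$y_1(\phi_1(x),0)-y_1^0(x), \qquad y_2(T_2-\phi_2(x),1)-y_2^0(x)$$
are essentially bounded functions of $x\in(0,1)$.
Hence $h=y_1(\cdot,0)$ is essentially unbounded near $t=T_1$, and so is $y_2(\cdot,1)$ near $t=T_2$.
Both traces vanish for $t>T$.
Therefore $T\geq T_1$ and $T\geq T_2$.
Moreover, $h$ (extended by zero to $t<0$) satisfies $T_1\in\supp h\subset[0,T]$.

\item
By Theorem \ref{thm ode}, it remains to check \eqref{product}.
Set
$$Y(x,s)=\int_0^T e^{s(t+\phi_1(x))}y(t,x)\,dt.$$
Multiply the equations in \eqref{syst} by $e^{s(t+\phi_1(x))}$ and integrate by parts in $t$, using $y(T,\cdot)=0$.
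We find that $Y(\cdot,s)$ solves \eqref{ode} with
$$g=e^{s\phi_1}\left(\frac{y_1^0}{\lambda_1},\frac{y_2^0}{\lambda_2}\right), \qquad Y(0,s)=(H(s),0).$$
Thus $W=Y-H(s)(p,q)$ solves the same equation with $W(0)=0$.
Let $\sigma\geq0$.
Since $\phi_1\leq\phi$, the estimate \eqref{apriori} gives $|W(1)|\leq Ke^{(T_1+T_2)\sigma}$, with $K$ independent of $s$.
The definition of $Y$ gives $|Y(1,s)|\leq Ke^{(T+T_1)\sigma}$.
As $T\geq T_2$, the bound \eqref{product} follows by subtraction.
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}, item \ref{item SC}]
~
\begin{enumerate}[1)]
\item
The characteristic $\gamma_1(T_1)$ joins $(t,x)=(0,1)$ to $(T_1,0)$.
The quantity $\int_{\gamma_1(T_1)}by_2\,dt$ is linear in $(y^0,u)$.
By Lemma \ref{lem L1} with $\tau=T_1$, its modulus is at most $K\|y^0\|_{L^1(0,1)^2}$.
So it does not depend on $u$, and there are $f_1,f_2\in L^\infty(0,1)$ such that every solution satisfies
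$$\int_{\gamma_1(T_1)}by_2\,dt=-\int_0^1(f_1y_1^0+f_2y_2^0)\,d\xi.$$
Applying this to the shifted solution $y(t+\cdot,\cdot)$ and using \eqref{along}, we get, for a.e.\ $t>0$,
$$y_1(t+T_1,0)=u(t)-\int_0^1\big(f_1(\xi)y_1(t,\xi)+f_2(\xi)y_2(t,\xi)\big)\,d\xi.$$
We take these $f_1,f_2$ in \eqref{feedback}.
Every closed-loop solution then has $y_1(t,0)=0$ for a.e.\ $t>T_1$.

\item
Assume \eqref{cond}, let $y$ be a closed-loop solution, and for $R>T_1$ set
$$\Delta=\{(t,x)\in\R\times[0,1] \mid T_1<t+\phi_1(x)<R, \quad t-\phi_2(x)>T-T_2\}.$$
The two characteristics through a point of $\Delta$ meet $x=0$, the first at a time larger than $T_1$ and the second at a time larger than $T-T_2\geq0$.
The corresponding component of $y$ vanishes there.
Hence, for a.e.\ $(t,x)\in\Delta$,
\begin{align*}
y_1(t,x)&=\int_0^x B(\xi)\,y_2\big(t+\phi_1(x)-\phi_1(\xi),\xi\big)\,d\xi, \\
y_2(t,x)&=\int_0^x C(\xi)\,y_1\big(t-\phi_2(x)+\phi_2(\xi),\xi\big)\,d\xi.
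\end{align*}
In the first integral, $y_2$ is evaluated at points of $\Delta$.
In the second, $y_1$ is evaluated at a point of $\Delta$ unless $t-\phi_2(x)+\phi(\xi)\leq T_1$.
In that case $\phi(\xi)<\Tunif-T$, and $C$ vanishes at almost all such $\xi$ by \eqref{cond}.
Integrating in $t$, we see that the integrable function $n(x)=\int_{\{t\,\mid\,(t,x)\in\Delta\}}|y(t,x)|\,dt$ satisfies
$$n(x)\leq M\int_0^x n(\xi)\,d\xi.$$
By Gronwall's lemma, $y=0$ a.e.\ in $\Delta$.
Since $T\geq T_1$, every point with $t>T$ lies in $\Delta$ for $R$ large.
Thus $y=0$ a.e.\ for $t>T$, and $y(T,\cdot)=0$ by continuity in time.
\qedhere
\end{enumerate}
\end{proof}

\section{A comment on the convolution theorem}\label{sect comments}

One may ask whether Lemma \ref{lem type} could be dropped as well.
We show that Theorem \ref{main thm} quickly implies the Titchmarsh theorem for two equal factors: if $f\in L^1(0,1)$ is real and $f*f=0$ a.e.\ in $(0,1)$, then $f=0$ a.e.\ in $(0,1/2)$.
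The general convolution theorem is classically deduced from this case (see \cite{Mik59}), so some argument of this nature should be expected in any proof.

Extend $f$ by zero and scale it so that $\|f\|_{L^1}<1$.
With $\delta_r$ the Dirac mass at $r$, take
$$\lambda_1=-1, \quad \lambda_2=1, \quad a=b=d=0, \quad c(x)=\beta(2x), \quad \beta=\mathbf{1}_{(0,+\infty)}*(\delta_{1/2}-f).$$
Then $y_1(t,x)=\alpha(3/2-t-x)$, where $y_1^0$ prescribes $\alpha$ on $(1/2,3/2)$ and the control prescribes it on $(-\infty,1/2)$.
If $\alpha=0$ on $(-\infty,0)$, then
$$y_1(3/2,\cdot)=0, \qquad y_2(3/2,\cdot)=\tfrac12\,\alpha*\beta \quad \text{in } (0,1).$$
A Neumann series gives $w\in L^2(0,1/2)$ such that $w*(\delta_{1/2}+f)$ has the prescribed values of $\alpha$ on $(1/2,1)$.
Choose $\alpha$ equal to this function on $(0,1/2)$ too.
Then
$$\alpha*\beta=w*\mathbf{1}_{(0,+\infty)}*(\delta_1-f*f)=0 \quad \text{in } (0,1),$$
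so the system is null controllable in time $3/2$.
By Theorem \ref{main thm}, $c=0$ a.e.\ in $J_{3/2}=(0,1/4)$, which means that $f=0$ a.e.\ in $(0,1/2)$.

\end{document}
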